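\documentclass[authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bU}{\mathbf{U}}

\begin{document}

\begin{frontmatter}

\title{Extremal $t$ processes: Elementary proofs of the spectral representation and the elliptical domain of attraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Opitz (2013) gave a spectral representation of the extremal $t$ process and identified it as the maximum attractor of asymptotically dependent elliptical processes. This note contains short, self-contained proofs of both results. The representation is read off the power density $|\bx|^{-\alpha-q}$ on $\RR^q$. This density is the scaling limit of the $t$ density with $\alpha$ degrees of freedom, and its restriction to an affine hyperplane is a $t$ density with $\alpha+1$ degrees of freedom. No normalizing constant has to be computed and no matrix inverted. For the domain of attraction, Helly's selection theorem and the uniqueness of Laplace transforms replace the earlier results on elliptical extremes. Singular dispersion matrices are covered as well.
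\end{abstract}

\end{frontmatter}

\section{Introduction}

\citet{opitz} proved that the extremal $t$ process, used for spatial extremes by \citet{dpr}, is a Poisson maximum of rescaled Gaussian processes, as in the model of \citet{schlather}. The proof builds an auxiliary elliptical vector and identifies its max-stable limit in two ways. It draws on a Breiman-type lemma \citep{dm}, a lemma of \citet{segers}, the theory of elliptical extremes \citep{hl,hashorva} and the dependence function found by \citet{njl}. The results on elliptical extremes also carry the proof of the accompanying domain of attraction theorem.

Later work offers a more direct route to the representation. \citet{ribatet} gave the density of the exponent measure and its conditional densities of $t$ type, which \citet{to} used for likelihood inference. \citet[Propositions 2 and 7]{deo} factorized the exponent measure at one site and showed that the tilted Gaussian spectral function comes from a $t$ process. We use the same factorization, but in spherical coordinates and without a Gaussian vector. It then reduces to the theorem of Pythagoras.

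The difficult point in the domain of attraction theorem is that regular variation passes from one component to the radial variable. This result of \citet{hashorva} also follows from \citet{hp}, who use fractional integrals, and from \citet{jmrs}, who use tempered distributions. We prove it in two paragraphs by combining an idea from each paper: the compactness and uniqueness scheme of \citet[Theorem 2.3]{jmrs}, and the observation in \citet{hp} that multiplication by a gamma variable turns a beta factor into a gamma factor. The statements in this note are therefore known, and its contribution lies in the proofs.

Section 2 lists the textbook facts that we need and derives the extremal $t$ distribution from the power density. Section 3 proves the two theorems and the corollary of \citet{opitz}. Section 4 compares the arguments with the earlier ones.

Vectors are bold, and maxima, powers and inequalities between vectors act on each component. We write $|\bx|$ for the Euclidean norm, $\bx\cdot\by$ for the scalar product, $x^+=\max(x,0)$ and $\overline F=1-F$. A subscript $-j$ deletes the $j$th component, row or column. Throughout, $\alpha>0$ and $\bz\in(0,\infty)^d$.

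\section{Extreme value theory}

\subsection{Max-stability and domain of attraction}

A random vector $\mathbf{X}$ with iid copies $\mathbf{X}_i$ lies in the max-domain of attraction (MDA) of $G$ if $\max_{i\le n}(\mathbf{X}_i-\mathbf{b}_n)/\mathbf{a}_n$ converges in distribution to $G$ for some $\mathbf{a}_n>\mathbf{0}$ and $\mathbf{b}_n$, where $G$ has nondegenerate margins. Such a limit is max-stable and continuous. At points with $G(\bx)>0$, taking logarithms turns the convergence into
\begin{equation}\label{eq:mda}
n\,\PP(\mathbf{X}\not\le\mathbf{a}_n\bx+\mathbf{b}_n)\rightarrow-\log G(\bx).
\end{equation}
\emph{Asymptotic dependence} means that $G$ is not the product of its margins. If the margins are $\alpha$-Fr\'echet, $G_j(z)=\exp(-z^{-\alpha})$, the \emph{dependence function} $M$ is defined by $G(\bz)=\exp\{-M(\bz^\alpha)\}$. For processes, these notions refer to finite-dimensional distributions.

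A univariate distribution $F$ is \emph{regularly varying} with index $\alpha$ if $n\overline F(a_nz)\to z^{-\alpha}$ for all $z>0$ and some $a_n>0$. Increasing affine transformations preserve this property.

\subsection{Classical tools}

Apart from elementary properties of Poisson processes, we use three classical facts; see \citet[Chapters 0 and 1]{resnick} and \citet[Sections VIII.6 and XIII.1]{feller}.
\begin{itemize}
\item \emph{The three types.} If a univariate $F$ lies in an MDA, then it is regularly varying (Fr\'echet case), or its upper endpoint $x_F$ is finite, or $x_F=\infty$ and $\overline F(\kappa t)/\overline F(t)\to0$ as $t\to\infty$ for all $\kappa>1$ (unbounded Gumbel case).
\item \emph{Helly's theorem.} A sequence of nondecreasing functions on $[0,\infty)$ that is bounded at each point has a subsequence converging at each point.
\item \emph{Uniqueness of Laplace transforms.} Two measures on $[0,\infty)$ coincide if their Laplace transforms are finite and equal on $(0,\infty)$.
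\end{itemize}

\subsection{Multivariate $t$ distributions and extremal dependence}

\subsubsection{Elliptical distributions}

\begin{definition}[Elliptical vectors]
Let $\bU$ be uniform on the unit sphere of $\RR^q$, let $R\ge0$ be independent of $\bU$, and let $A$ be a $d\times q$ matrix. The law of $\boldsymbol{\mu}+RA\bU$ is called elliptical with location $\boldsymbol{\mu}$ and dispersion matrix $\Sigma=AA^T$.
\end{definition}

\citet{opitz} takes $q=d$ and $A$ invertible, which we shall not need. Rotation invariance gives
\begin{equation}\label{eq:rot}
\bt\cdot\bU\overset{d}{=}|\bt|\,U_1\qquad(\bt\in\RR^q).
\end{equation}

The standard $t_\nu$ vector $\mathbf{T}$ in $\RR^q$ has density proportional to $(\nu+|\bx|^2)^{-(\nu+q)/2}$. The law of $\boldsymbol{\mu}+A\mathbf{T}$ is the $t$ distribution $t_\nu(\boldsymbol{\mu},AA^T)$, with distribution function $t_\nu(\,\cdot\mid\boldsymbol{\mu},AA^T)$.

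For a correlation matrix $\Sigma^*$, the \emph{extremal $t$ distribution} with parameters $(\alpha,\Sigma^*)$ is the max-stable limit of $t_\alpha(\mathbf{0},\Sigma^*)$, normalized to $\alpha$-Fr\'echet margins. An \emph{extremal $t$ process} has finite-dimensional distributions of this kind, with the matrices $\Sigma^*$ given by a correlation function $\mathrm{Cov}^*$.

\subsubsection{The maximum attractor}

Let $\Sigma^*=AA^T$ be a correlation matrix, so that the rows $\bt_1,\dots,\bt_d$ of $A$ are unit vectors. If two rows are equal, the corresponding components coincide in every vector considered below. We then keep only one of them, with the smaller threshold $z_j$, and so assume that the rows are distinct. Put
\[
c=1/\EE(U_1^+)^\alpha,\qquad h_\bz(\bx)=\max_{j}\,(\bt_j\cdot\bx)^+/z_j,
\]
so that $A\bx\not\le\bz$ if and only if $h_\bz(\bx)>1$. Define a measure on $\RR^q\setminus\{\mathbf{0}\}$ by
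\[
\Lambda(B)=c\int_0^\infty\PP(r\bU\in B)\,\alpha r^{-\alpha-1}\,dr .
\]
By polar coordinates, $\Lambda(d\bx)=\gamma|\bx|^{-\alpha-q}d\bx$ for a constant $\gamma>0$. Integrating first over $r$ and using \eqref{eq:rot} gives
\begin{equation}\label{eq:Lambda}
\Lambda\{A\bx\not\le\bz\}=c\,\EE\,h_\bz(\bU)^\alpha,\qquad
\Lambda\{\bt_j\cdot\bx>z_j\}=z_j^{-\alpha}.
\end{equation}
The next statement is due to \citet{njl}; the bivariate case is in \citet{dmn}.

\begin{proposition}[Extremal $t$ distribution]\label{prop}
The extremal $t$ distribution with parameters $(\alpha,\Sigma^*)$ has distribution function $\exp\{-c\,\EE\,h_\bz(\bU)^\alpha\}$. Its dependence function is
\begin{equation}\label{eq:Mt}
M_{\alpha,\Sigma^*}(\bz)=\sum_{j=1}^d z_j^{-1}\,
t_{\alpha+1}\Big((\bz_{-j}/z_j)^{1/\alpha}\,\Big|\,\Sigma^*_{-j,j},\
\frac{\Sigma^*_{-j,-j}-\Sigma^*_{-j,j}\Sigma^{*T}_{-j,j}}{\alpha+1}\Big),
\end{equation}
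where the factor $t_{\alpha+1}$ is read as $1$ if $d=1$.
\end{proposition}

\begin{proof}
Let $\mathbf{T}$ have the standard $t_\alpha$ density $\gamma'(\alpha+|\bx|^2)^{-(\alpha+q)/2}$, and put $a_n=(n\gamma'/\gamma)^{1/\alpha}$. Then $n$ times the density of $\mathbf{T}/a_n$ equals
\[
\gamma\,(\alpha a_n^{-2}+|\bx|^2)^{-(\alpha+q)/2},
\]
which increases to the density of $\Lambda$. Hence $n\,\PP(A\mathbf{T}\not\le a_n\bz)\to\Lambda\{A\bx\not\le\bz\}$ by monotone convergence. With \eqref{eq:mda} and \eqref{eq:Lambda}, this proves the first claim, including the form of the margins.

Now fix $j$ and write the points of the half-space $\bt_j\cdot\bx>0$ as $\bx=u(\bt_j+\by)$, with $u>0$ and $\by\perp\bt_j$. Since $|\bx|^2=u^2(1+|\by|^2)$ and $d\bx=u^{q-1}du\,d\by$,
\begin{equation}\label{eq:slice}
\Lambda(d\bx)=\alpha u^{-\alpha-1}du\ \times\ \frac{\gamma}{\alpha}\,(1+|\by|^2)^{-\{(\alpha+1)+(q-1)\}/2}\,d\by .
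\end{equation}
The second factor has total mass $\Lambda\{u>1\}=1$. It is therefore the law of a standard $t_{\alpha+1}$ vector in the $(q-1)$-dimensional space $\bt_j^\perp$, divided by $\sqrt{\alpha+1}$ (a point mass if $q=1$). Under this law, $A(\bt_j+\by)$ has a $t_{\alpha+1}$ distribution with location $A\bt_j=\Sigma^*_{\cdot,j}$ and dispersion matrix
\[
\frac{A(I-\bt_j\bt_j^T)A^T}{\alpha+1}=\frac{\Sigma^*-\Sigma^*_{\cdot,j}\Sigma^{*T}_{\cdot,j}}{\alpha+1}.
\]
The set on which the $j$th component of $A\bx/\bz$ is maximal and exceeds $1$ is
\[
B_j=\{u>z_j,\ A(\bt_j+\by)\le\bz/z_j\}.
\]
By \eqref{eq:slice}, $\Lambda(B_j)$ is the $j$th term of $M_{\alpha,\Sigma^*}(\bz^\alpha)$. The union of the $B_j$ is $\{A\bx\not\le\bz\}$. They overlap only in hyperplanes, because distinct unit vectors are not positive multiples of each other. Summing over $j$ gives \eqref{eq:Mt}.
\end{proof}

\section{Main results}

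We follow the order of \citet{opitz}. The two theorems are proved independently of each other.

\begin{theorem}[Elliptical domain of attraction]\label{thm:mda}
Let the finite-dimensional distributions of $\{X(s),s\in S\}$ be elliptical with dispersion function $\mathrm{Cov}$, whose correlation function satisfies $|\mathrm{Cov}^*(s,s')|<1$ for $s\ne s'$. Each of the following conditions implies that the process lies in the MDA of an extremal $t$ process:
\begin{itemize}
\item[(i)] some finite-dimensional distribution with $d\ge2$ lies in an MDA with asymptotic dependence;
\item[(ii)] some $X(s_0)$ is regularly varying.
\end{itemize}
The limit has correlation function $\mathrm{Cov}^*$ and dependence functions \eqref{eq:Mt}, where $\alpha$ is the common index of regular variation of the margins.
\end{theorem}

\begin{proof}
Subtracting the locations and dividing by $\mathrm{Cov}(s,s)^{1/2}$ affects neither the conditions nor the conclusion. The vector $\mathbf{X}$ of values at any $d$ distinct sites can then be written as $RA\bU$, with unit rows $\bt_j$ and with $R$ depending on the sites. By \eqref{eq:rot}, each component is distributed as $RU_1$. Applied to pairs of sites, this shows that all $X(s)$ have the same symmetric distribution $F$.

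\emph{Condition (i) implies (ii).} We use the classical sum bound from the Gaussian case \citep[cf.][Chapter 5]{resnick}. Let $\mathbf{X}$ be the vector in (i), with limit $G$, and suppose that $F$ is not regularly varying. Since $F$ is symmetric and nondegenerate, $x_F>0$. In both remaining cases of the three types, we thus have
\begin{equation}\label{eq:rapid}
\overline F(\kappa t)=o(\overline F(t))\quad\text{as } t\uparrow x_F,\quad\text{for all }\kappa>1 .
\end{equation}
Fix $\bx$ with $0<G_j(x_j)<1$ for all $j$, and put $\mathbf{u}_n=\mathbf{a}_n\bx+\mathbf{b}_n$ and $t_n=\min_ju_{nj}$. Then $n\overline F(u_{nj})\to-\log G_j(x_j)$. Hence $n\overline F(t_n)$ has a positive finite limit, and $t_n$ tends to $x_F$ from below. For $j\ne k$ we have $0<|\bt_j+\bt_k|<2$, so \eqref{eq:rot} and \eqref{eq:rapid} give
\[
\PP(X_j>u_{nj},X_k>u_{nk})\le\PP(X_j+X_k>2t_n)
=\overline F\Big(\frac{2t_n}{|\bt_j+\bt_k|}\Big)=o(1/n).
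\]
By Bonferroni's inequalities, $n\,\PP(\mathbf{X}\not\le\mathbf{u}_n)\to-\sum_j\log G_j(x_j)$. Thus $G(\bx)=\prod_jG_j(x_j)$ at these points, and by continuity everywhere. This contradicts (i).

\emph{Condition (ii) gives the limit.} Choose $a_n>0$ with $n\overline F(a_n/t)\to t^\alpha$ for all $t>0$, and take any finite set of sites. The functions
\[
K_n(y)=n\,\PP(yR>a_n),\qquad y\ge0,
\]
are nondecreasing, vanish at $0$ and satisfy
\begin{equation}\label{eq:Kn}
\EE K_n(tU_1^+)=n\overline F(a_n/t)\rightarrow t^\alpha\qquad(t>0).
\end{equation}
They are bounded at each point, since $K_n(y)\,\PP(U_1>1/2)\le\EE K_n(2yU_1^+)$. By Helly's theorem, every subsequence has a further subsequence with a pointwise limit $K$. As $U_1^+\le1$, bounded convergence in \eqref{eq:Kn} yields
\[
\EE K(tU_1^+)=t^\alpha=\EE\,c\,(tU_1^+)^\alpha\qquad(t>0).
\]

Replace $t$ by $t|\mathbf{N}|$, where $\mathbf{N}$ is a standard Gaussian vector in $\RR^q$ independent of $\bU$, and take expectations. Since $|\mathbf{N}|U_1$ is standard normal, we obtain
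\[
\int_0^\infty K(y)\,e^{-y^2/(2t^2)}\,dy=\int_0^\infty cy^\alpha\,e^{-y^2/(2t^2)}\,dy<\infty\qquad(t>0).
\]
These are Laplace transforms in the variable $y^2$. Therefore $K(y)=cy^\alpha$ almost everywhere, and by monotonicity everywhere. The limit does not depend on the subsequence, so $K_n(y)\to cy^\alpha$ for all $y\ge0$.

Finally, $h_\bz(\bU)\le1/\min_jz_j$, and bounded convergence gives
\[
n\,\PP(\mathbf{X}\not\le a_n\bz)=\EE K_n(h_\bz(\bU))\rightarrow c\,\EE\,h_\bz(\bU)^\alpha .
\]
By \eqref{eq:mda} and Proposition \ref{prop}, the limit is the extremal $t$ distribution. The same sequence $a_n$ serves for all sets of sites, so the limit distributions are consistent and define an extremal $t$ process.
\end{proof}

The spectral construction needs only Proposition \ref{prop} and one Poisson probability.

\begin{theorem}[Multivariate spectral construction]\label{thm:spec}
Let $\alpha>0$, let $\Sigma^*$ be a correlation matrix, and take
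\begin{itemize}
\item iid copies $\mathbf{X}_i$ of an elliptical vector $\mathbf{X}=(X_1,\dots,X_d)$ with location $\mathbf{0}$, dispersion matrix $\Sigma^*$ and $0<m_\alpha=\EE(X_1^+)^\alpha<\infty$;
\item an independent Poisson process $\{V_i\}$ on $(0,\infty)$ with intensity $\alpha v^{-\alpha-1}dv$.
\end{itemize}
Then $\mathbf{Z}=m_\alpha^{-1/\alpha}\max_{i\ge1}V_i\mathbf{X}_i$ has the extremal $t$ distribution with $\alpha$-Fr\'echet margins and dependence function $M_{\alpha,\Sigma^*}$.
\end{theorem}

\begin{proof}
Write $\mathbf{X}_i=R_iA\bU_i$. By \eqref{eq:rot} and independence, $m_\alpha=\EE R^\alpha/c$. We have $\mathbf{Z}\le\bz$ exactly when no index $i$ satisfies $V_iR_ih_\bz(\bU_i)>m_\alpha^{1/\alpha}$. The number of such indices is Poisson with mean
\[
m_\alpha^{-1}\,\EE R^\alpha\ \EE\,h_\bz(\bU)^\alpha=c\,\EE\,h_\bz(\bU)^\alpha .
\]
Hence $\PP(\mathbf{Z}\le\bz)=\exp\{-c\,\EE\,h_\bz(\bU)^\alpha\}$, and Proposition \ref{prop} applies.
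\end{proof}

\begin{corollary}[Spectral representation of extremal $t$ processes]
Let $W_i$ be iid centered Gaussian processes on $S$ with unit variance and correlation function $\mathrm{Cov}^*$, independent of the Poisson process $\{V_i\}$ of Theorem \ref{thm:spec}. Then
\[
Z(s)=m_\alpha^{-1/\alpha}\max_{i\ge1}V_iW_i(s),\qquad
m_\alpha=\pi^{-1/2}\,2^{\alpha/2-1}\,\Gamma\Big(\frac{\alpha+1}{2}\Big),
\]
is an extremal $t$ process with $\alpha$-Fr\'echet margins, $\alpha$ degrees of freedom and correlation function $\mathrm{Cov}^*$.
\end{corollary}

\begin{proof}
At finitely many sites, $W_i$ is distributed as $|\mathbf{N}|A\bU$, with $\mathbf{N}$ as above. Theorem \ref{thm:spec} applies, and $m_\alpha$ is half the absolute moment of order $\alpha$ of the standard normal distribution.
\end{proof}

\section{Discussion}

The shortest earlier route to Theorem \ref{thm:spec} known to us combines the Poisson probability, which is standard \citep{schlather}, with the Gaussian results of \citet{ribatet} or \citet{deo}. On that route one passes from $\mathbf{X}$ to a Gaussian vector, conditions on one component and integrates this component out to recognize a $t$ density. A separate argument, such as Breiman's lemma, then shows that the result is the attractor of the $t$ distribution. Here the Gaussian steps are replaced by the factorization \eqref{eq:slice}, whose constant is forced by the margins, and the last step is monotone convergence. The factorization also explains the form of \eqref{eq:Mt}. The extra degree of freedom comes from reading $\alpha+q$ as $(\alpha+1)+(q-1)$, and the Schur complement comes from the projection onto $\bt_j^\perp$.

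In Theorem \ref{thm:mda}, the limit $K_n(y)\to cy^\alpha$ states that $R$ is regularly varying. The implication that \citet{opitz} takes from \citet{hashorva} is thus proved along the way, and the sum bound replaces the appeal to \citet{hl}. The saving over \citet{jmrs} and \citet{hp} comes from the order of the operations. We pass to the limit while the multiplier $U_1^+$ is bounded, and we introduce the unbounded factor $|\mathbf{N}|$ only in an exact identity. No Potter bounds, Fourier analysis or fractional calculus are then needed. This shortcut relies on the form of the spherical multiplier, whereas the theorem of \citet{jmrs} covers much more general ones.

\end{document}
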